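# Clone-Robust AI Alignment from Near-Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward models for Reinforcement Learning with Human Feedback (RLHF) are trained on pools of responses that may contain many near-duplicates. Procaccia, Schiffer and Zhang gave an algorithm that is robust to one such approximate clone, provided that the win rate of every pair of responses is known exactly. We determine how much feedback robustness requires. Our algorithm, *panel maximin*, requests $\tilde O(m/\delta^2)$ noisy comparisons among $m$ responses. It recovers the true reward to within $\delta$ when annotators agree. For any population, its output moves by at most $\delta$ when arbitrarily many clones are added at distance $O(\delta^2)$. The constants are universal, so nothing depends on the embedding dimension, and the number of comparisons is optimal up to logarithmic factors even without the robustness requirement. We also show that no context-based reweighting of the maximum likelihood estimator (MLE) has this guarantee, and that $\Omega(m^2)$ comparisons are necessary if they are chosen without looking at the embeddings.

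## 1 Introduction

In RLHF, annotators compare pairs of responses, and their answers are aggregated into a reward function. When annotators disagree, this is a social choice problem, and the result can depend on which responses happen to be in the dataset. A language model that produces a hundred paraphrases of one answer can thereby change the rewards of unrelated answers.

Procaccia, Schiffer and Zhang (2025) formalized this concern as *robustness to approximate clones*. They showed that the standard MLE violates it, and that an MLE weighted by the volumes of Voronoi cells in the embedding space satisfies it. Their guarantee concerns a single clone, whose permitted distance depends on the pool. It also assumes exact win rates for all pairs. They point out that this assumption may be unrealistic and propose relaxing it.

The assumption matters because human feedback is expensive. Without a robustness requirement, a reward on $m$ alternatives can be fitted from a nearly linear number of comparisons. Robustness appears to demand many more. An alternative that occurs once must count as much as one that occurs a million times, so an algorithm cannot dismiss what it rarely samples.

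We therefore ask two questions:

1. Can a reward be learned that is robust to any number of approximate clones, in any dimension, from about as many comparisons as ordinary reward learning needs?
2. Which parts of the usual pipeline must change to achieve this?

### 1.1 Our Results

Our main result, Theorem 4.4, answers the first question affirmatively in every metric space. The algorithm runs in polynomial time and requests all of its $\tilde O(m/\delta^2)$ comparisons in one round. It scores each alternative by its worst log-odds against a random panel of opponents. It can also be wrapped around any existing algorithm, leaving that algorithm's output unchanged when annotators agree and the output is accurate (Corollary 4.5).

Theorem 4.4 tolerates clones at distance of order $\delta^2$. For Euclidean embeddings, $\tilde O(m^{1+\gamma}/\delta^2)$ comparisons raise this to order $\gamma\delta/\log^2(1/\delta)$, again in every dimension (Theorem 4.6). For fixed $\gamma$, this distance is optimal up to the logarithms.

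For the second question, we prove that three changes are necessary.

- **The estimator.** No weights computed from embeddings make the MLE robust uniformly in the dimension, even with exact win rates (Theorem 3.3).
- **The choice of comparisons.** If embeddings are not used to choose the pairs, then $\Omega(m^2)$ comparisons are needed, even adaptively and even for exact clones (Theorem 3.4).
- **The reuse of responses.** Some response must take part in polynomially many comparisons (Theorem 3.5).

### 1.2 Related Work

Independence of clones is due to Tideman (1987). The closest work to ours is that of Procaccia, Schiffer and Zhang (2025), whose model we use; see also the survey of Halpern et al. (2026). Berriaud and Wattenhofer (2026) axiomatize clone-robust weights and construct them in Euclidean space. Berriaud, Wangsutthitham and Wattenhofer (2026) treat arbitrary metric spaces using neighborhood graphs over a range of radii. Maximum-diversity measures (Leinster and Roff, 2019) are another canonical weighting. We use packings at a range of radii, but to sample panels rather than to form a weighted average.

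In AI evaluation, Nash averaging (Balduzzi et al., 2018) is invariant to exact copies, and robust lotteries (Khalaf et al., 2026) are invariant to weaker copies. A recent preprint (arXiv:2612.14727) studies how noisy clones disturb game-theoretic ratings. Shah et al. (2016) give the sample complexity of reward estimation without robustness. We know of no earlier reward learner with a dimension-free guarantee against many approximate clones from subquadratically many comparisons.

Several of our ingredients are classical. Our rule samples the maximin rule of Simpson (1969). Its analysis uses interleaving, as in persistent homology (Chazal et al., 2009), and we estimate it by multilevel Monte Carlo (Giles, 2008). Theorem 4.6 uses random projections (Johnson and Lindenstrauss, 1984) and exponential perturbations (Kalai and Vempala, 2005). The lower bounds borrow from the construction of McGarvey (1953) and the interlacing sequences of Kalton (2007).

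## 2 Model

Each alternative has a *context* in a metric space $(\mathcal S,d)$, and we write $x$ for both. A *pool* $\mathcal M$ is a finite list of alternatives, whose contexts may repeat. We write $m\ge2$ for an upper bound on its size. A *population* consists of finitely many annotators with rewards $r_i:\mathcal S\to[-1,1]$.

**Assumption 2.1.** Every $r_i$ is 1-Lipschitz.

Any other Lipschitz constant can be absorbed into $d$, and any other bound on the rewards changes only the constants in our upper bounds. In examples we specify rewards only on the pools. They extend to $\mathcal S$ by Lipschitz extension followed by truncation.

Each comparison is answered independently by a uniformly random annotator, following the Bradley–Terry–Luce model. With $\sigma(t)=1/(1+e^{-t})$, the win rate and the log-odds are
$$p(x\succ y)=\mathbb E_i\,\sigma\big(r_i(x)-r_i(y)\big),\qquad L(x,y)=\ln\frac{p(x\succ y)}{p(y\succ x)}.$$
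An algorithm sees the contexts, requests comparisons, and returns $\hat r:\mathcal M\to\mathbb R$. It is *nonadaptive* if it chooses all comparisons before seeing any answer.

**Lemma 2.2.** *$L$ takes values in $[-2,2]$ and is 1-Lipschitz in each argument.*

*Proof.* Each annotator's win rate lies in $[\sigma(-2),\sigma(2)]$. Move each $r_i(x)$ linearly to $r_i(x')$ in unit time. If $p_i$ are the individual win rates against $y$ and $p$ is their mean, then by concavity
$$|p'|\le d(x,x')\,\mathbb E_i[p_i(1-p_i)]\le d(x,x')\,p(1-p).$$
So the log-odds change at rate at most $d(x,x')$. Antisymmetry gives the claim for the second argument. ∎

## 3 Robustness to Many Approximate Clones

Two pools are *$\epsilon$-close* if every alternative in each is within $\epsilon$ of some alternative in the other. Adding any number of clones at distance at most $\epsilon$ produces an $\epsilon$-close pool.

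**Definition 3.1 (Robustness).** An algorithm is *$(\epsilon,\delta)$-robust* if the following holds for every population and all $\epsilon$-close pools $\mathcal M,\mathcal M'$. With probability at least $0.9$, the outputs $\hat r,\hat r'$ of independent runs on the two pools satisfy
$$|\hat r(x)-\hat r'(x')|\le\delta\quad\text{for all }x\in\mathcal M,\ x'\in\mathcal M'\text{ with }d(x,x')\le\epsilon.$$

Taking $\mathcal M'=\mathcal M\cup\{x'\}$ gives the two conditions of Procaccia, Schiffer and Zhang, up to a factor of two. Here they must hold for sampled data, with one $\epsilon$ for all pools. A constant output is robust, so we also require accuracy when there is no disagreement.

**Definition 3.2 (Faithfulness).** An algorithm is *$\delta$-faithful* if, whenever all annotators have the same reward $r^*$, with probability at least $0.9$ there is a constant $c$ such that $|\hat r(x)-r^*(x)-c|\le\delta$ for all $x\in\mathcal M$.

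We first rule out three natural approaches. The proofs are in Appendix A.

Given a probability vector $w$ on $\mathcal M$ and $\lambda>0$, the weighted MLE is characterized by its first-order conditions (Procaccia, Schiffer and Zhang, 2025):
$$\lambda r(x)+\sum_y w(y)\,\sigma\big(r(x)-r(y)\big)=\sum_y w(y)\,p(x\succ y)\qquad\forall x\in\mathcal M.\tag{1}$$
These equations also define $r(x)$ when $w(x)=0$, so they cover deduplication as well as Voronoi weights.

**Theorem 3.3.** *Fix $\lambda>0$ and any rule that computes $w$ from Euclidean contexts. For every $\epsilon>0$, there is a dimension in which the solution of (1) is not $\big(\epsilon,\frac{0.01}{\lambda+1}\big)$-robust.*

Call an algorithm *context-blind* if its choice of comparisons depends only on the pool size, its own randomness and earlier answers. It may still use contexts to compute its output. Sampling uniformly random pairs is an example.

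**Theorem 3.4.** *For $\delta\le10^{-3}$, every context-blind algorithm that is $\delta$-faithful and $(0,\delta)$-robust needs $\Omega(m^2)$ comparisons in the worst case, even when $\mathcal S=\mathbb R$.*

Finally, comparisons cannot be spread evenly. In particular, it is not enough to show each response once.

**Theorem 3.5.** *Let $0<\epsilon\le\delta\le10^{-3}$ and suppose $b=\lfloor m^{\epsilon/(600\delta)}\rfloor\ge2$. On pools of at most $m$ alternatives in $\mathbb R^m$, no $\delta$-faithful and $(\epsilon,\delta)$-robust algorithm always uses each alternative in at most $b/6$ comparisons.*

## 4 Panel Maximin

**Definition 4.1.** A *panel* is a random subset $W\subseteq\mathcal M$ whose law depends only on the contexts. Its *panel reward* is
$$R_{\mathcal M}(x)=\mathbb E\Big[\min_{y\in W}L(x,y)\Big],$$
where the minimum over the empty set is $2$.

By Lemma 2.2, a panel reward is 1-Lipschitz. It respects unanimity: if $r_i(x)\ge r_i(x')$ for all $i$, then $R_{\mathcal M}(x)\ge R_{\mathcal M}(x')$. If all annotators have reward $r^*$, then $L(x,y)=r^*(x)-r^*(y)$, and so
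$$R_{\mathcal M}(x)=\Pr(W\ne\emptyset)\,r^*(x)+\text{constant}.\tag{2}$$

The cost of estimating a panel reward is the number of alternatives scored times the panel size. Appendix B proves the following lemma.

**Lemma 4.2.** *For $X\subseteq\mathcal M$ and $\eta\in(0,1/2]$, there is a nonadaptive procedure that uses $O\big(|X|\cdot\mathbb E|W|\cdot\eta^{-2}\log^4(m/\eta)\big)$ comparisons and, with probability at least $0.96$, estimates $R_{\mathcal M}$ to within $\eta$ everywhere on $X$.*

The panel $W=\mathcal M$ gives the classical maximin score. By Lemma 2.2, this score changes by at most $2\epsilon$ between $\epsilon$-close pools. Hence Theorem 3.4 is tight up to logarithmic factors. To reduce the cost, we draw panels from fractional packings.

**Definition 4.3.** A *$t$-packing* of $\mathcal M$ is a function $w:\mathcal M\to\mathbb R_{\ge0}$ that gives total mass at most $1$ to each closed ball of radius $t$ centered in $\mathcal M$. Let $P_{\mathcal M}(t)$ be the maximum total mass of a $t$-packing.

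A maximum packing can be found by linear programming. The number $P_{\mathcal M}(t)\in[1,m]$ is nonincreasing in $t$. Informally, it counts the alternatives that are distinct at resolution $t$.

**The panel maximin algorithm.** Given $\delta\in(0,1]$, set $k=\lceil26/\delta\rceil$ and $t_j=2j/k^2$.

1. Define the panel as follows. Draw $j$ uniformly from $\{0,\dots,k-1\}$, and let $w_j$ be a fixed maximum $t_{k-j}$-packing. Include each $y\in\mathcal M$ independently with probability
$$1-\exp\Big(-\frac{w_j(y)\ln k}{P_{\mathcal M}(t_{k+j})}\Big).$$
2. Greedily choose a maximal set $X\subseteq\mathcal M$ with pairwise distances greater than $8/k$.
3. Estimate $R_{\mathcal M}$ on $X$ to within $1/k$, using Lemma 4.2. Give each alternative the estimate of its nearest point in $X$.

We can now state our main result.

**Theorem 4.4.** *In every metric space, panel maximin is $\delta$-faithful and $(\delta^2/729,\delta)$-robust. It is nonadaptive, runs in time polynomial in $m$ and $1/\delta$, and uses*
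$$O\Big(\frac{m}{\delta^2}\log^5\frac m\delta\Big)$$
*comparisons. If the pool consists of $m_0$ originals and clones within $\delta^2/729$ of them, the leading factor $m$ can be replaced by $m_0$.*

The algorithm needs no advance bound on the pool size, so the number of clones is unrestricted. The proof is in Appendix C and rests on two observations.

The first explains robustness. In high dimension, clones can change a packing beyond recognition. However, the panel with index $j+1$ in one pool is, up to a small error, at least as tough an opponent as the panel with index $j$ in any close pool. Shifting the index by one changes an average over $k$ indices by only $O(1/k)$.

The second explains the cost. A panel has about $P_{\mathcal M}(t_{k-j})/P_{\mathcal M}(t_{k+j})$ members, which can be as large as $m$. But only $|X|\le P_{\mathcal M}(t_{k+j})$ alternatives are scored, and the denominator cancels. Large panels are used only when there are few alternatives to score.

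Faithfulness alone requires $\Omega(m/\delta^2)$ comparisons when $\delta\le1/5$. Take $m$ distant alternatives with equal rewards, and an algorithm that makes $Q$ comparisons. Some alternative is compared at most $2Q/m$ times in expectation. Raising its reward by $5\delta$ must be detected, but changes the law of the answers by KL divergence $O(\delta^2Q/m)$.

### Relationship to the MLE

Panel maximin can serve as a safeguard for another algorithm. Let $\hat r$ be its output, and let $\tilde r$ be the output of any RLHF algorithm, such as the MLE. Choose $c$ to minimize $\|\tilde r+c-\hat r\|_\infty$, and clip each $\tilde r(x)+c$ to the interval $[\hat r(x)-2\delta,\hat r(x)+2\delta]$.

**Corollary 4.5.** *The clipped algorithm is $(\delta^2/729,5\delta)$-robust. If all annotators have reward $r^*$, and both $\tilde r$ and $\hat r$ are within $\delta$ of $r^*$ up to constants, then it returns $\tilde r+c$.*

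Both claims follow from Theorem 4.4 and the triangle inequality. Robustness therefore has an additive cost of $\tilde O(m/\delta^2)$ comparisons, however accurate the original estimator is.

### More Distant Clones in Euclidean Space

A $\delta$-faithful algorithm can be $(\epsilon,\delta)$-robust only for $\epsilon=O(\delta)$, since two alternatives at distance $\epsilon\le2$ may have rewards that differ by $\epsilon$. A slightly larger budget nearly attains this limit.

**Theorem 4.6.** *There is a universal $c>0$ such that the following holds for $\gamma\in(0,1]$, $\delta\in(0,1/2]$ and $m\ge1/\delta$. On pools of at most $m$ alternatives in a Euclidean space of any dimension, there is a nonadaptive algorithm that uses $O(m^{1+\gamma}\delta^{-2}\log^4m)$ comparisons, is $\delta$-faithful, and is $(\epsilon,\delta)$-robust with*
$$\epsilon=\frac{c\,\gamma\,\delta}{\log^2(1/\delta)}.$$

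Here the panel is grown as a random tree, with one threshold for each distance scale. Clones shift the threshold at scale $\rho$ by an amount proportional to $\epsilon/\rho$, but that threshold affects the reward by only $O(\rho)$. The proof is in Appendix D.

## 5 Discussion

For fixed small $\delta$, our results determine the cost of clone-robust reward learning up to logarithmic factors. It is linear in $m$ if contexts guide the choice of comparisons, and quadratic otherwise. Robustness must therefore be planned when the data are collected.

Several questions remain. We do not know whether $\epsilon=\Theta(\delta)$ is possible with $\tilde O(m)$ comparisons. Our panel depends on the tolerance $\delta$, and we do not know whether a single target reward can be robust at every tolerance and still be estimated at near-linear cost. Our guarantees also rely on contexts in which rewards are Lipschitz, and they concern the pool rather than unseen responses. Finally, we have not optimized the constants or evaluated the algorithm empirically.

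## A Proofs of Theorems 3.3–3.5

Throughout, let $\theta=\frac13\big(2\sigma(1)+\sigma(-2)\big)-\frac12>0.027$.

### A.1 Two Lemmas

The first lemma builds two close pools and a Lipschitz function that appears to be $0$ on one pool and $1$ on the other.

**Lemma A.1.** *Let $b\ge2$ be an integer and let $k\ge2$ be even. There are random sets $Y_0,Y_1$ in the unit ball of $\mathbb R^{b^{2k-1}}$, each of size less than $b^{3k}$, and a random 1-Lipschitz function $f:Y_0\cup Y_1\to[0,1]$, such that:*

1. *$Y_0$ and $Y_1$ are $(\sqrt2/k)$-close.*
2. *Conditionally on $Y_i$, each $y\in Y_i$ has $f(y)\ne i$ with probability at most $2/b$.*
3. *If $4$ divides $k$, then $f$ takes both values $0$ and $1/2$ on $Y_0$.*

*Proof.* Draw a uniformly random chain $E_0\subset\dots\subset E_{2k-1}=[b^{2k-1}]$ with $|E_j|=b^j$, and set $E_j=\emptyset$ for $j<0$. The *color* of an element is the parity of the first index at which it appears. With $e_a$ the standard basis vectors, let $Y_i$ consist of the points
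$$\tfrac jk\,e_a+\big(1-\tfrac jk\big)e_{a'},\qquad 0\le j<k,\quad j\equiv i\ (\mathrm{mod}\ 2),\quad a\in E_j,\quad a'\in E_{j+k}.$$
Their number is at most $\sum_{j<k}b^{2j+k}<b^{3k}$.

Let $f(y)$ be the sum of the odd-colored coordinates of $y$. The difference of two points has at most four nonzero coordinates, which sum to zero. Hence $|f(y)-f(y')|\le\frac12\|y-y'\|_1\le\|y-y'\|_2$.

Increasing $j$ by one moves a point by at most $\sqrt2/k$ and gives a point of the other set. This includes the case $j+1=k$, where the result is $e_a$ with $a\in E_k$, a point of $Y_0$. This proves the first claim.

The set $Y_i$ is determined by the sets $E_j$ with $j\equiv i\pmod 2$. Condition on these. For an element $a$ used in $Y_i$, let $j$ be the least index of parity $i$ with $a\in E_j$. Then $a$ has color $i$ unless $a\in E_{j-1}$, which has probability
$$\frac{|E_{j-1}|-|E_{j-2}|}{|E_j|-|E_{j-2}|}\le\frac1b.$$
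Each point uses at most two elements, so the second claim follows.

For the third claim, take $e_a$ and $(e_a+e_{a'})/2$ with $a\in E_0$ and $a'\in E_1\setminus E_0$. ∎

**Lemma A.2.** *Consider a population, $\epsilon$-close pools $\mathcal M_0,\mathcal M_1$, and single-annotator rewards $r_0^*,r_1^*$, all possibly random. Suppose there are $x_i,y_i\in\mathcal M_i$ with $d(x_0,x_1)\le\epsilon$, $d(y_0,y_1)\le\epsilon$ and*
$$\big(r_1^*(x_1)-r_1^*(y_1)\big)-\big(r_0^*(x_0)-r_0^*(y_0)\big)>6\delta.$$
*Call a pair in $\mathcal M_i$ exceptional if its win rate in the population differs from that under $r_i^*$. Suppose that for each $i$, an algorithm run on $\mathcal M_i$ with annotator $r_i^*$ requests an exceptional pair with probability at most $1/3$. Then the algorithm is not both $\delta$-faithful and $(\epsilon,\delta)$-robust.*

*Proof.* Suppose it is both. Independently for each $i$, couple the run on the population with the run on $r_i^*$, so that they agree until an exceptional pair is requested. With probability at least $1-\frac23-0.3>0$, no such request occurs, faithfulness holds on both pools, and robustness holds. Each of these three guarantees contributes at most $2\delta$ to the displayed difference, a contradiction. ∎

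### A.2 Proof of Theorem 3.3

Apply Lemma A.1 with $b$ large and $k$ a large multiple of $4$. Use the pools $Y_0,Y_1$ with all contexts multiplied by $4$, so that they are $\epsilon$-close.

Take three annotators whose rewards are piecewise linear functions of $f$. Their values at $f=0,\frac12,1$ are $(-1,0,1)$, $(0,1,-1)$ and $(1,-1,0)$. The slopes are at most $4$ in absolute value, so Assumption 2.1 holds. In this population, value $\frac12$ beats $0$, value $1$ beats $\frac12$, and value $0$ beats $1$, each with probability $\frac12+\theta$.

The weights on $Y_i$ depend only on $Y_i$. So the weight on points of $Y_i$ with $f\ne i$, summed over both pools, has expectation at most $4/b$. Fix an outcome in which it is at most $4/b$.

Choose $u,v\in Y_0$ with $f(u)=0$ and $f(v)=\frac12$, and let $u',v'$ be their nearest points in $Y_1$. Write $s_i(x)$ for the right side of (1) in pool $i$. As $b,k\to\infty$,
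$$s_0(v)-s_0(u)\to\theta,\qquad s_1(v')-s_1(u')\to-2\theta.$$

Within a pool, the left side of (1) is one increasing function evaluated at $r(x)$, with slope at most $\lambda+\frac14$. For large $b$ and $k$, the solutions $r$ on $Y_0$ and $r'$ on $Y_1$ therefore satisfy
$$r(v)\ge r(u),\qquad r'(u')-r'(v')\ge\frac{\theta}{\lambda+1/4}.$$
So one of $|r(u)-r'(u')|$ and $|r(v)-r'(v')|$ is at least $\theta/(2\lambda+\frac12)>0.01/(\lambda+1)$. ∎

### A.3 Proof of Theorem 3.4

Take five contexts $a_0,a_1,b_0,b_1,x\in\mathbb R$ at mutual distance at least $2$. Consider the six ordered pairs
$$(b_i,a_j)\ \text{ for }i,j\in\{0,1\},\qquad(b_0,x),\qquad(x,a_1).$$
For each ordered pair, create three annotators. They give its two members the rewards $(0,-1)$, $(1,0)$ and $(-1,1)$, and give the other contexts reward $0$. Within such a triple, the chosen pair has win rate $\frac12+\theta$ and all other pairs tie. In the full population, the six pairs have win rate $\frac12+\frac\theta6$ and all other pairs tie. Let $\ell>0.018$ be the corresponding log-odds.

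The pool $\mathcal M_i$ contains $h$ copies each of $a_i$ and $b_i$, and one copy of each other context, in uniformly random order. The two pools have $m=2h+3$ alternatives and are $0$-close.

Let $r_i^*$ equal $0$ on $a_0,a_1$, equal $\ell$ on $b_0,b_1$, and equal $i\ell$ on $x$. The only exceptional pairs in $\mathcal M_i$ are $\{x,a_{1-i}\}$ and $\{x,b_{1-i}\}$, and their members each occur once.

Run the algorithm with annotator $r_i^*$, and condition on which positions have reward $0$ and which have reward $\ell$. Each class has more than $h$ positions. The three unique alternatives are placed uniformly within their classes. Since the algorithm is context-blind, its requests are independent of this placement. Thus each request is exceptional with probability at most $2/h^2$.

If there are at most $h^2/6$ requests, Lemma A.2 applies to the contexts $x$ and $a_0$, because $\ell>6\delta$. ∎

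### A.4 Proof of Theorem 3.5

Let $\alpha=140\delta\le\frac14$, and let $k$ be the least even integer that is at least $198\delta/\epsilon$. Then $k\le200\delta/\epsilon$, so $b^{3k}\le m$, and $\sqrt2\alpha/k\le\epsilon$. Form $\mathcal M_i$ by multiplying the contexts of $Y_i$ by $\alpha$ and adding a fixed alternative $x$ of norm $3$. These pools are $\epsilon$-close and have size at most $m$.

Take two annotators. The first has reward $1$ for $x$ and $\alpha f(y)$ for every other $y$. The second has reward $0$ for $x$ and $-\alpha f(y)$ for every other $y$. All pairs not containing $x$ tie, and
$$p(x\succ y)=g(\alpha f(y)),\qquad g(s)=\tfrac12\big(\sigma(1-s)+\sigma(s)\big).$$
On $[0,\frac14]$ we have $g'\ge\frac12\big(\sigma'(\frac14)-\sigma'(\frac34)\big)>\frac1{80}$. The logit function has slope at least $4$. Hence the log-odds $\ell_i\in(0,1)$ of $g(\alpha i)$ satisfy $\ell_1-\ell_0\ge\alpha/20=7\delta$.

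Let $r_i^*$ equal $\ell_i$ on $x$ and $0$ on the rest of $\mathcal M_i$. A pair can be exceptional only if it is $\{x,y\}$ with $f(y)\ne i$. Conditionally on $Y_i$, the run with annotator $r_i^*$ is independent of $f$. It compares $x$ with at most $b/6$ alternatives, so by Lemma A.1 it requests an exceptional pair with probability at most $1/3$. Apply Lemma A.2 to $x$ and any $y_0\in Y_0$, $y_1\in Y_1$ whose scaled contexts are within $\epsilon$. ∎

## B Proof of Lemma 4.2

Fix $x\in X$. Given a panel $W$, compare $x$ with each $y\in W$ a total of $4^\ell$ times. Clip each empirical win rate to $[\sigma(-2),\sigma(2)]$ and take its logit. Let $Z_\ell$ be the minimum of these values over $W$, and let $Z=\min_{y\in W}L(x,y)$.

The logit is 10-Lipschitz on this interval. By Hoeffding's inequality and a union bound,
$$\Pr(|Z_\ell-Z|>s)\le2m\exp(-4^\ell s^2/50).$$
So $Z_\ell-Z$ has sub-Gaussian norm $O(2^{-\ell}\sqrt{\log m})$. The same bound holds for $\Delta_\ell=Z_\ell-Z_{\ell-1}$, where both terms use the same panel and $Z_{-1}=0$.

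For each $\ell=0,\dots,h$, average $n4^{h-\ell}$ independent copies of $\Delta_\ell$, each with a fresh panel. The estimate is the sum of these averages. Its mean is $\mathbb EZ_h$, which is within $O(2^{-h}\sqrt{\log m})$ of $R_{\mathcal M}(x)$. Its deviation from the mean is sub-Gaussian with variance proxy $O\big((h+1)4^{-h}\log m/n\big)$.

Let $h$ be the least integer with $4^h\ge C\eta^{-2}\ln m$, and let $n=\lceil(h+1)\ln m\rceil$. For a large universal constant $C$, the error exceeds $\eta$ with probability at most $0.02/m$. A union bound covers all of $X$.

The expected number of comparisons is at most $2(h+1)n4^h|X|\,\mathbb E|W|$, which has the claimed order. Draw all panels first. If they call for more than 50 times this bound, request nothing and return zero. By Markov's inequality, this happens with probability at most $0.02$. ∎

## C Proof of Theorem 4.4

We use two properties of packings. Write $w(A)=\sum_{y\in A}w(y)$.

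**Lemma C.1.** *Let $w$ be a maximum $t$-packing of $\mathcal M$, and let $v$ be any $t$-packing. For $A\subseteq\mathcal M$, let $A^+$ be the set of alternatives within $2t$ of $A$. Then $w(A^+)\ge v(A)$.*

*Proof.* No ball of radius $t$ meets both $A$ and $\mathcal M\setminus A^+$. So the function that equals $v$ on $A$, equals $w$ outside $A^+$, and is zero elsewhere is a $t$-packing. Its mass $v(A)+w(\mathcal M)-w(A^+)$ is at most $w(\mathcal M)$. ∎

**Lemma C.2.** *Let $\mathcal M,\mathcal M'$ be $\epsilon$-close, and let $\phi:\mathcal M\to\mathcal M'$ move each alternative by at most $\epsilon$. If $w$ is a $(t+2\epsilon)$-packing of $\mathcal M$, then $y'\mapsto w(\phi^{-1}(y'))$ is a $t$-packing of $\mathcal M'$. In particular, $P_{\mathcal M}(t+2\epsilon)\le P_{\mathcal M'}(t)$.*

*Proof.* Given $z'\in\mathcal M'$, choose $z\in\mathcal M$ within $\epsilon$ of it. If $d(\phi(y),z')\le t$, then $d(y,z)\le t+2\epsilon$. These alternatives $y$ therefore have total mass at most $1$. ∎

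From now on let $\epsilon=1/k^2$, so that $t_{j+1}=t_j+2\epsilon$. Since $k\le27/\delta$, we have $\epsilon\ge\delta^2/729$.

**Lemma C.3.** *If $\mathcal M,\mathcal M'$ are $\epsilon$-close, $x\in\mathcal M$, $x'\in\mathcal M'$ and $d(x,x')\le\epsilon$, then $|R_{\mathcal M}(x)-R_{\mathcal M'}(x')|\le8/k$.*

*Proof.* Let $Z_j$ be the minimum of $L(x,\cdot)$ over the panel of $\mathcal M$ with index $j$. Define $Z'_j$ and the packings $w'_j$ analogously for $x'$ and $\mathcal M'$. Fix $j\le k-2$ and $s<2$, and set
$$A=\{y\in\mathcal M:L(x,y)\le s\},\qquad A'=\{y'\in\mathcal M':L(x',y')\le s+4/k\}.$$

By Lemma C.2, the image of $w_j$ under $\phi$ is a $t_{k-j-1}$-packing of $\mathcal M'$. It gives $\phi(A)$ mass at least $w_j(A)$. By Lemma 2.2, every $y'$ within $2t_{k-j-1}$ of $\phi(A)$ satisfies
$$L(x',y')\le s+2\epsilon+2t_{k-j-1}\le s+4/k.$$
Lemma C.1 therefore gives $w'_{j+1}(A')\ge w_j(A)$.

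Lemma C.2 with the pools exchanged gives $P_{\mathcal M'}(t_{k+j+1})\le P_{\mathcal M}(t_{k+j})$. The event $Z'_{j+1}>s+4/k$ requires the panel to miss $A'$, while $Z_j>s$ holds exactly when the panel misses $A$. Hence
$$\Pr\big(Z'_{j+1}>s+\tfrac4k\big)\le\exp\Big(-\frac{w'_{j+1}(A')\ln k}{P_{\mathcal M'}(t_{k+j+1})}\Big)\le\exp\Big(-\frac{w_j(A)\ln k}{P_{\mathcal M}(t_{k+j})}\Big)=\Pr(Z_j>s).$$
For $s\ge2$ both probabilities vanish. It follows that $\mathbb EZ'_{j+1}\le\mathbb EZ_j+4/k$. Summing over $j=0,\dots,k-2$ yields
$$R_{\mathcal M'}(x')-R_{\mathcal M}(x)\le\frac4k+\frac{\mathbb EZ'_0-\mathbb EZ_{k-1}}k\le\frac8k.$$
The reverse inequality follows by symmetry. ∎

*Proof of Theorem 4.4.* By maximality, every alternative is within $8/k$ of $X$. Since $R_{\mathcal M}$ is 1-Lipschitz, Lemma 4.2 gives
$$\|\hat r-R_{\mathcal M}\|_\infty\le9/k\tag{3}$$
with probability at least $0.96$.

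*Robustness.* With probability at least $0.92$, (3) holds for both runs. Lemma C.3 then gives $|\hat r(x)-\hat r'(x')|\le26/k\le\delta$.

*Faithfulness.* Given $j$, the panel is empty with probability
$$\exp\Big(-\frac{P_{\mathcal M}(t_{k-j})}{P_{\mathcal M}(t_{k+j})}\ln k\Big)\le\frac1k.$$
By (2) and (3), the output is within $10/k\le\delta$ of $r^*$ up to a constant.

*Cost.* Since $t_{k+j}\le4/k$, a ball of radius $t_{k+j}$ contains at most one point of $X$. The indicator of $X$ is thus a $t_{k+j}$-packing, and
$$|X|\cdot\mathbb E\big[|W|\ \big|\ j\big]\le P_{\mathcal M}(t_{k+j})\cdot\frac{P_{\mathcal M}(t_{k-j})\ln k}{P_{\mathcal M}(t_{k+j})}\le P_{\mathcal M}(2\epsilon)\ln k.$$
We have $P_{\mathcal M}(2\epsilon)\le m$. If balls of radius $\epsilon$ around $m_0$ alternatives cover the pool, then $P_{\mathcal M}(2\epsilon)\le m_0$. Lemma 4.2 now gives the stated number of comparisons. Apart from sampling and the greedy choice of $X$, the computation consists of at most $2k$ linear programs, each with at most $m$ variables and $m$ packing constraints. ∎

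## D Proof of Theorem 4.6

We construct a nonempty panel of expected size at most $2m^\gamma$ whose reward changes by at most $\delta/3$ between $\epsilon$-close pools. The theorem then follows from (2) and Lemma 4.2, with $X=\mathcal M$ and $\eta=\delta/3$.

**The panel.** First apply a scaled Gaussian projection to $\mathbb R^D$. By the Johnson–Lindenstrauss lemma, we can choose $D=O(\log m)$ so that the following holds for any fixed $2m$ points: with probability at least $1-1/(100m)$, all their distances are multiplied by factors in $[1,2]$. Distances in the construction are measured after projection.

Set
$$J=\lceil\log_2(50/\delta)\rceil,\quad\rho_j=2^{-j},\quad N=m\cdot15^D,\quad\kappa=\ln(2JN),\quad U=\frac{\gamma\ln m}J.$$
Then $U\le\kappa=O(\log m)$.

Let $\Gamma_j=(\rho_j/\sqrt D)\mathbb Z^D$. Every point of $\mathbb R^D$ is within $\rho_j/2$ of $\Gamma_j$. By comparing volumes, a ball of radius $3\rho_j$ contains at most $(3.5\sqrt{2\pi e})^D\le15^D$ points of $\Gamma_j$.

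Define a tree of depth $J$ whose nodes have locations in $\mathbb R^D$. The root has one child at each point of $\Gamma_1$. For $j\ge2$, each node at level $j-1$ has its own child at each point of $\Gamma_j$ within $7\rho_j$ of it. Give each node $z$ an independent standard exponential variable $\xi_z$, conditioned to be at most $\kappa$. A node at level $j$ has *score*
$$\xi_z-\kappa\,\mathrm{dist}(z,\mathcal M)/\rho_j.$$

Draw thresholds $u=(u_1,\dots,u_J)$ uniformly from $[0,U)^J$. The root *survives*. A level-$j$ child of a surviving node survives if its score is within $u_j$ of the best score among that node's children. The panel consists of a nearest alternative to each surviving leaf.

**Survivors stay near the pool.** We show by induction that survivors at level $j$ are within $3\rho_j$ of $\mathcal M$. A surviving parent is the root or is within $6\rho_j$ of $\mathcal M$. In either case, it has a child within $\rho_j$ of $\mathcal M$, whose score is at least $-\kappa$. Children farther than $3\rho_j$ from $\mathcal M$ have score below $-2\kappa\le-\kappa-U$, so they do not survive.

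Thus each surviving parent has at most $N$ children that can survive. The best of them always does, so the panel is nonempty.

**Size.** Consider these at most $N$ children, first with unconditioned exponential variables. For every real $s$,
$$\Pr(\xi\ge s-U)\le e^U\Pr(\xi\ge s).$$
Hence each child is at most $e^U$ times as likely to be within $U$ of the best as to be the best. The expected number of such children is therefore at most $e^U$.

The event that all these variables are at most $\kappa$ has probability at least $1-Ne^{-\kappa}=1-\frac1{2J}$. Multiplying over the levels gives
$$\mathbb E|W|\le e^{JU}\big(1-\tfrac1{2J}\big)^{-J}\le2m^\gamma.$$

**Stability.** Let $\mathcal M,\mathcal M'$ be $\epsilon$-close, and let $x\in\mathcal M$ and $x'\in\mathcal M'$ satisfy $d(x,x')\le\epsilon$. Use the same projection and the same variables $\xi_z$ for both pools. Failure of the projection on $\mathcal M\cup\mathcal M'$ contributes at most $4/(100m)\le\delta/25$ to the difference of the rewards. Otherwise, the projected pools are $2\epsilon$-close, and $L$ remains 1-Lipschitz in each argument.

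Fix such a projection and the variables $\xi_z$. Let $Z(u)$ be the minimum of $L(x,\cdot)$ over the panel of $\mathcal M$ with thresholds $u$. Define $Z'(u)$ analogously. We need two facts.

*(a) Changing $u_j$ alone changes $Z$, and likewise $Z'$, by at most $28\rho_j$.* For $j=1$, this holds because $|L|\le2$. For $j\ge2$, the survivors at level $j-1$ do not change. Each has a surviving leaf below it, and all panel members produced below it are within $\sum_{i=j}^J7\rho_i+3\rho_J\le14\rho_j$ of it. So the old and new panels are $28\rho_j$-close.

*(b) Let $s_j=4\kappa\epsilon/\rho_j$. If $v$ and $v+s$ lie in $[0,U]^J$, then $Z'(v+s)\le Z(v)+6\rho_J+\epsilon$.* Replacing $\mathcal M$ by $\mathcal M'$ changes each level-$j$ score by at most $s_j/2$. By induction on the level, every survivor for $(\mathcal M,v)$ also survives for $(\mathcal M',v+s)$. The two alternatives assigned to a common surviving leaf are within $6\rho_J$ of each other. Replacing $x$ by $x'$ costs at most $\epsilon$.

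If $c$ is small enough, then $s_j\le U$ for all $j$. Let $u'_j=u_j+s_j\bmod U$, so that $u'$ is also uniform. Let $I$ be the set of coordinates that wrap around, and let $v$ be $u$ with those coordinates set to zero. Then $v+s$ agrees with $u'$ outside $I$. Applying (a), then (b), then (a) again gives
$$Z'(u')\le Z(u)+6\rho_J+\epsilon+56\sum_{j\in I}\rho_j.$$
Since $\Pr(j\in I)=s_j/U$, taking expectations yields
$$R_{\mathcal M'}(x')-R_{\mathcal M}(x)\le\frac\delta{25}+\frac{6\delta}{50}+\epsilon+\frac{224J\kappa\epsilon}U=\frac{4\delta}{25}+O\Big(\frac{J^2\epsilon}\gamma\Big).$$
This is at most $\delta/3$ when $c$ is small enough. The reverse inequality follows by symmetry. ∎
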